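# ONLINE LINEAR PROGRAMMING UNDER THE GEOMETRIC MEAN: THE LEAST REGRET FOR A GIVEN NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly chooses a point of a polytope before seeing the objective, which may be any affine function that is nonnegative on the polytope. Performance is the geometric mean of the payoffs. We determine, up to absolute constant factors, the least minimax regret over $T$ periods among $d$-dimensional polytopes with at most $m$ facets. With $L=\min\{d,\ln(em/d)\}$, it is at least linear in $T$ until $T=d/L$, has order $\sqrt{Td/L}$ until $T=dL$, and equals $\frac d2\ln\frac{T}{dL}+O(d)$ afterwards. Consequently, on every polytope, the aggregating algorithm with a uniform prior is within a factor $O(\ln m)$ of optimal at every horizon, and within a constant factor once $T\ge dL^2$.

**Keywords:** Linear programming; minimax regret; geometric mean; aggregating algorithm.

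## 1. Introduction.

A planner who runs the same linear program (LP) every day often has to commit to a solution before the day's prices are known. Online methods do almost as well as the best fixed solution without any model of the prices, provided there are enough periods. In a large LP the variables can easily outnumber the periods, so the planner needs to know how many periods are enough for the model at hand.

Levina, Levin, McGill and Nediak [13] studied this setting with performance measured by the geometric mean of the payoffs. The *regret* is then the logarithm of the ratio between two products of payoffs, that of the best fixed solution and that of the planner. They bounded the regret of Vovk's Aggregating Algorithm (AA) [23] by a multiple of $\ln T$ that grows with the number of vertices of the feasible region. An argument going back to [3, 5, 11] improves this to $\ln\binom{T+d}{d}$, where $d$ is the dimension, and this order is optimal for the simplex [17]. That settles only the worst region. The planner's region is given in advance, and some regions can be learned in about $\ln d$ periods.

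In this paper we show that such fast learning requires a very large number of constraints, and we find the whole trade-off up to absolute constants. We assume that the objective may be any affine function that is nonnegative on the region. For an LP in standard form, this means any nonnegative price vector. Let the region have $m$ facets and put $L=\min\{d,\ln(em/d)\}$. On *every* such region, the planner can be forced to lose a constant fraction of the best geometric mean at all horizons up to $d/L$. The regret then grows at least like $\sqrt{Td/L}$ until $T=dL$, and it is always at least $\frac d2\ln\frac T{dL}-O(d)$. We give polytopes and strategies that match our lower bounds in each range.

The earlier finite-horizon lower bounds known to us concern particular regions. Ordentlich and Cover [17] found the exact value for the simplex, and recent work treats the set of density matrices [14, 21]. For a fixed region and $T\to\infty$, the rate $\frac d2\ln T$ is familiar from universal coding [20], but the error term depends on the region. Under the additive criterion of [12, 24] with bounded payoffs, regret is governed by martingale type [22]. Our theorem has no counterpart for general polytopes there, since the simplex has the fewest facets and additive regret only $O(\sqrt{T\ln (d+1)})$.

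The proofs draw on convex geometry and information theory. The quantity $L$ comes from Maurey's method of sampling vertices [19], and it appears in the volume estimates of Carl and Pajor [4]. For symmetric polytopes that method gives additive lower bounds. These do not carry over directly, because the logarithm charges the comparison solution for the variability of its payoffs. Controlling this charge is the main difficulty. We do it with a Hellinger estimate in the spirit of [10] and an entropy bound for sums related to [9]. We also prove an inequality between the regrets of an LP and of a dual LP, an online analogue of the entropy splitting in [8]. One of our strategies uses a cancellation of reciprocal payoffs similar to that in [18].

Section 2 defines the game. Section 3 gives the lower bounds for arbitrary regions. Section 4 constructs the easiest regions and states the main theorem. All proofs are in the Appendix.

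## 2. Problem Description.

A *Decision Maker* (DM) faces the problems
$$\max\{c_t(x):x\in X\},\qquad t=1,\dots,T,$$
where $X$ is a known polytope of dimension $d\ge1$. We work in its affine hull, so $X=\{x\in\mathbb R^d:Ax\le b\}$. The objectives are chosen by *Reality* from the set $\Omega$ of all nonzero affine functions that are nonnegative on $X$.

By Farkas' lemma, every member of $\Omega$ is a nonnegative combination of the slacks $s_j(x)=(b-Ax)_j$ of the facets. If a bounded region is given in standard form, by equations in $n$ nonnegative variables, then it has at most $n$ facets and its objectives are those given by nonnegative price vectors. This is the model of [13] with no restriction on the prices beyond nonnegativity of the payoffs.

**Protocol:**

FOR $t=1,\dots,T$:

&emsp;DM selects $x_t\in X$ as a measurable function of $c_1,\dots,c_{t-1}$.

&emsp;Reality selects $c_t\in\Omega$, and DM receives $c_t(x_t)$.

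Write $G_T(DM)=\left(\prod_tc_t(x_t)\right)^{1/T}$ and $G_T(x)=\left(\prod_tc_t(x)\right)^{1/T}$. The *minimax regret* of $X$ is
$$R_T(X)=\inf_{DM}\ \sup_{c_1,\dots,c_T\in\Omega}\ T\ln\frac{\max_{x\in X}G_T(x)}{G_T(DM)}. \tag{1}$$
Thus $e^{-R_T(X)/T}$ is the fraction of the best geometric mean that DM can guarantee. The value $R_T(X)$ is affinely invariant. It is nondecreasing in $T$, because Reality may choose constant objectives.

With learning rate one, the AA weights a prior on $X$ by the product of the past payoffs and plays the mean of the resulting distribution. The product of its own payoffs then equals the prior mean of $\prod_tc_t(x)$. The following bound is known (see [3, 11] and [14, Theorem 4.5]).

**Lemma 1.** *The AA with the uniform prior on $X$ has regret at most $\ln\binom{T+d}{d}$.*

The next example shows that the dimension alone does not determine the regret.

**Example 1.** Let $X=[-1,1]^d$, which has $2d$ facets, and let $T\le d$. In period $t$ Reality can choose one plus or minus the $t$-th coordinate, whichever pays DM at most 1. Some vertex earns 2 in every period. Playing the origin loses no more than this, so $R_T(X)=T\ln2$ and DM learns nothing.

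The cross-polytope $\{\|x\|_1\le1\}$ has the same dimension and $2^d$ facets. Section 4 shows that its regret is $O(\ln 2d+\sqrt{T\ln 2d})$.

From now on $m>d$ is a bound on the number of facets, and
$$L=\min\{d,\ \ln(em/d)\}.$$
The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. All constants implied by $O(\cdot)$ are absolute.

## 3. Analysis for the case of an arbitrary feasible region.

Place the origin in the interior of $X$ and define
$$Z=\{z:1+z^\top x\ge0\text{ for all }x\in X\},\qquad X_0=X\cap(-X),\qquad Z_0=Z\cap(-Z).$$
The vertices of $Z$ correspond to the facets of $X$. We have $|z^\top x|\le1$ for $z\in Z$ and $x\in X_0$. Let $B$ denote the Euclidean unit ball. The analysis rests on two technical lemmas.

**Lemma 2.** *(a) For every martingale difference sequence $w_1,\dots,w_T$ with values in $Z$,*
$$\mathsf E\max_{x\in X}\prod_{t=1}^T(1+w_t^\top x)\le e^{R_T(X)}. \tag{2}$$

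*(b) Let $w\in Z$ be random with mean zero and covariance $\Sigma$. Let $Y\subseteq X_0$ be a convex body symmetric about the origin. Then*
$$\frac1{\operatorname{vol}Y}\int_Y\exp\Big(-\frac T{16}\,y^\top\Sigma y\Big)\,dy\ \ge\ e^{-R_T(X)}. \tag{3}$$

**Lemma 3.** *The origin and the linear coordinates can be chosen so that $X_0\cap B$ and $Z_0\cap B$ both have volume at least $(\kappa/\sqrt d)^d$.*

Our main lower bound is the following.

**Proposition 1.** *For every $d$-dimensional polytope $X$ with at most $m$ facets and every $T\ge1$,*
$$R_T(X)\ge\kappa\min\Big\{T,\ \sqrt{Td/L},\ d\Big\} \tag{4}$$
*and*
$$R_T(X)\ge\frac d2\ln\frac T{dL}-Cd. \tag{5}$$
*With $L=d$, both bounds hold for every $d$-dimensional convex body.*

Informally, Reality works in blocks of about $d/L$ periods. In each block it draws a random point $g\in Z_0$, samples vertices of $Z$ with mean $g$, and uses the sampling errors as objectives. So few vertices carry only $O(d)$ bits of information. The total error of a block therefore remains widely spread even when the sampled vertices are known. This lets us first discard the comparison solutions that fluctuate strongly on those vertices, and still find a profitable solution among the rest.

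When $m$ is close to $d$, more is true. Suppose $Ax\le b$ has exactly $m$ rows, one for each facet, and consider the dual region
$$X^*=\{y\in\mathbb R^m:y\ge0,\ A^\top y=0,\ b^\top y=1\}.$$
For a word of length $T$ over $m$ letters, let $N_j$ count the occurrences of letter $j$. Put
$$V_T(m)=\sum_{\text{words}}\ \prod_j(N_j/T)^{N_j}.$$
By [17], $\ln V_T(m)$ is the minimax regret of portfolio selection with $m$ assets.

**Proposition 2.** *For every $T\ge1$,*
$$R_T(X)+R_T(X^*)\ge\ln V_T(m). \tag{6}$$
*In particular, for $T\le d$,*
$$R_T(X)\ge T\ln\frac{d}{e^2(T+m-d)}. \tag{7}$$

## 4. Analysis for the case of the easiest feasible regions.

The lower bounds are attained by products of about $d/L$ factors, or of fewer factors when $m<2d$. The middle range of horizons needs a new strategy, shown in Figure 1. Write $h_X(z)=\max_{x\in X}z^\top x$.

**Lemma 4.** *Let $X=-X$ and $K,D>0$. Let $F:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, and suppose that for all $\theta$,*

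- $\nabla F(\theta)\in X$,
- $F(\theta)-F(0)\ge h_X(\theta)-D$, *and*
- $z^\top\nabla^2F(\theta)z\le K\,(1+z^\top\nabla F(\theta))$ *whenever* $h_X(z)\le1$.

*Then the strategy in Figure 1 has regret at most $4KD+4\sqrt{KDT}$.*

> **Inputs:** $F,K,D,T$. Set $\varepsilon=\min\{1/2,\sqrt{KD/T}\}$, $\eta=\varepsilon/(2K)$ and $\theta_1=0$.
>
> FOR $t=1,\dots,T$
>
> &emsp;**Decision:** $x_t:=(1-\varepsilon)\nabla F(\theta_t)$.
>
> &emsp;**Observation:** rescale the objective to the form $c_t(x)=1+z_t^\top x$.
>
> &emsp;**Update:** $\theta_{t+1}:=\theta_t+\eta z_t/c_t(x_t)$.
>
> END FOR

Figure 1. Potential strategy.

For the cross-polytope, take $F(\theta)=\ln\sum_i(e^{\theta_i}+e^{-\theta_i})$. Then $z^\top\nabla^2Fz$ is the variance of a variable in $[-1,1]$ with mean $z^\top\nabla F$. The lemma applies with $K=2$ and $D=\ln2d$, which completes Example 1.

To remove the logarithm we use another polytope. Let $\phi$ be the piecewise linear function that interpolates $a\mapsto a^2$ at the integers, and put
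$$\Lambda_n=\Big\{x\in\mathbb R^n:\sum_i\phi(x_i)\le n\Big\}.$$

**Proposition 3.** *Let $X$ be a product of $q$ factors of positive dimensions $n_1,\dots,n_q$, with $\sum_jn_j=d$.*

*(a) If the factors are simplices, then $X$ has $d+q$ facets and $R_T(X)\le T\ln(1+\max_jn_j)$.*

*(b) If the factors are the $\Lambda_{n_j}$, then $X$ has at most $\sum_j9^{n_j}$ facets and $R_T(X)\le C(q+\sqrt{qT})$.*

*(c) If the factors are cross-polytopes, then $X$ has $\sum_j2^{n_j}$ facets and*
$$R_T(X)\le\frac d2\ln\Big(1+\frac{T}{d\,\min_jn_j}\Big)+Cd.$$

Together, the three propositions give our main result.

**Theorem 1.** *For integers $m>d\ge1$ and $T\ge1$, let $\rho(d,m,T)$ be the infimum of the minimax regret (1) over all $d$-dimensional polytopes with at most $m$ facets. Then $\kappa\Psi\le\rho(d,m,T)\le C\Psi$, where*
$$\Psi=\begin{cases}T\ln\Big(2+\dfrac d{T+m-d}\Big),&T\le d/L,\\[2mm] \sqrt{Td/L},&d/L<T\le dL,\\[1mm] d\ln\Big(1+\dfrac T{dL}\Big),&T>dL.\end{cases}$$
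*Moreover, for $T\ge dL$,*
$$\rho(d,m,T)=\frac d2\ln\frac T{dL}+O(d). \tag{8}$$

In words, an LP with polynomially many constraints needs at least order $d/\ln d$ periods before any strategy can guarantee nearly the best geometric mean, whatever its constraint matrix. Since the lower bound holds for each region separately, we can also compare the algorithm of [13] with the best strategy tailored to that region.

**Corollary 1.** *For every $d$-dimensional polytope $X$ with $m$ facets and every $T\ge1$,*
$$R_T(X)\le\ln\binom{T+d}d\le C\,(\ln m)\,R_T(X).$$
*The factor $\ln m$ can be dropped if $T\ge dL^2$. It can also be dropped if $m\le2d$ and $T\ge m-d$.*

For instance, the $N\times N$ assignment polytope with $N\ge4$ has $d=(N-1)^2$ and $m=N^2$. Its minimax regret therefore has order $\ln\binom{T+d}d$ for every $T\ge2N$.

These results have three limitations. Outside the ranges named in Corollary 1, they locate the regret of an individual polytope only within a logarithmic factor. The polytope that attains Theorem 1 depends on the range of $T$. Finally, the lower bounds use all of $\Omega$ and can fail if the prices are restricted further.

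## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[2] S. Artstein-Avidan, A. Giannopoulos, and V. Milman. *Asymptotic geometric analysis, Part I.* American Mathematical Society, 2015.

[3] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[4] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[5] T. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

[6] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 42:348–363, 1996.

[7] T. Cover and J. Thomas. *Elements of information theory.* Wiley, second edition, 2006.

[8] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10:27–40, 1990.

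[9] E. Gluskin and V. Milman. Geometric probability and random cotype 2. In *Geometric aspects of functional analysis*, volume 1850 of *Lecture Notes in Mathematics*, pages 123–138. Springer, 2004.

[10] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25:2451–2492, 1997.

[11] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71:291–307, 2005.

[13] T. Levina, Y. Levin, J. McGill, and M. Nediak. Linear programming with online learning. *Oper. Res. Lett.*, 35:612–618, 2007.

[14] Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.

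[15] V. Milman. Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *C. R. Acad. Sci. Paris*, 302:25–28, 1986.

[16] V. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 152:314–335, 2000.

[17] E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, 23:960–982, 1998.

[18] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, 2017.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, exposé 5, 1980–1981.

[20] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30:629–636, 1984.

[21] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.21, 2026.

[22] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems 24*, 2011.

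[23] V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35:247–282, 1999.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.

## Appendix. Proofs.

We use $(\operatorname{vol}B)^{1/d}\asymp d^{-1/2}$ and the following published facts. "Symmetric" means symmetric about the origin, $P^\circ$ is the polar of a convex body $P\subset\mathbb R^d$, and $\mathsf H$ is differential entropy.

- **(F1)** [1] If $P$ is symmetric and $f$ is even and log-concave, then $\int_Pf(x-v)\,dx\le\int_Pf(x)\,dx$ for all $v$.
- **(F2)** [2, 16] Every convex body has a translate whose polar has centroid $0$. If $P$ has centroid $0$, then $\operatorname{vol}(P\cap-P)\ge2^{-d}\operatorname{vol}P$. Always $\operatorname{vol}(P-P)\le4^d\operatorname{vol}P$.
- **(F3)** [2, 15] Every symmetric convex body has a linear image $P$ such that each of $P$ and $P^\circ$ is covered by $C^d$ translates of $B$, and $B$ is covered by $C^d$ translates of either one.
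- **(F4)** [2] For symmetric $P$, $\operatorname{vol}P\cdot\operatorname{vol}P^\circ\le(\operatorname{vol}B)^2$.
- **(F5)** [7] For independent bounded random vectors $W_i\in\mathbb R^d$ with bounded densities, $e^{2\mathsf H(\sum_i W_i)/d}\ge\sum_i e^{2\mathsf H(W_i)/d}$. Also $\mathsf H(W)\le\frac12\ln\det(2\pi e\operatorname{Cov}W)$.

### Proof of Lemma 1.

Let $p=\prod_tc_t$ and $x\in X$. For $0\le s\le1$, the set $(1-s)x+sX$ has prior mass $s^d$, and $p\ge(1-s)^Tp(x)$ on it. Hence the prior mean of $p$ is at least
$$p(x)\int_0^1(1-s)^T\,d\,s^{d-1}\,\mathrm ds=p(x)\Big/\binom{T+d}d.\qquad\square$$

### Proof of Lemma 2.

(a) Against the objectives $1+w_t^\top x$, the product of DM's payoffs has mean one. If DM guarantees regret $R$, the maximum in (2) is at most $e^R$ times this product.(b) Let $w_1,\dots,w_T$ be independent copies of $w$, and put $p_y=\prod_t(1+w_t^\top y)$. Let $\pi$ be uniform on $Y$. By Cauchy–Schwarz and (a),
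$$1=\Big(\mathsf E\int p_y\,d\pi\Big)^2\le\Big(\mathsf E\sqrt{\max_Xp}\int\sqrt{p_y}\,d\pi\Big)^2\le e^{R_T(X)}\iint\mathsf E\sqrt{p_yp_{y'}}\,d\pi\,d\pi .$$
For $a,a'\in[0,2]$ we have $\sqrt{aa'}\le\frac12(a+a')-\frac1{16}(a-a')^2$. Therefore
$$\mathsf E\sqrt{p_yp_{y'}}\le\exp\Big(-\frac T{16}(y-y')^\top\Sigma(y-y')\Big).$$
By (F1), the integral over $y$ is largest at $y'=0$. This gives (3). $\square$

### Proof of Lemma 3.

Choose the origin so that $Z=-X^\circ$ has centroid $0$. Since $X_0^\circ=\operatorname{conv}(Z\cup-Z)\subseteq Z-Z$, (F2) gives $\operatorname{vol}Z_0\ge8^{-d}\operatorname{vol}X_0^\circ$.

Now apply (F3) to $X_0$. Both $X_0$ and $Z_0\subseteq X_0^\circ$ have volume at least $\kappa^d\operatorname{vol}B$ and are covered by $C^d$ unit balls. So each meets some unit ball in volume at least $(\kappa/\sqrt d)^d$. By (F1), that ball may be taken to be $B$. $\square$

### Proof of Proposition 1.

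Use the coordinates of Lemma 3, and put $Y_0=X_0\cap B$.

*Step 1: a random point of $Z_0$.* Let $g$ have density proportional to $e^{-d\|g\|^2/2}$ on $Z_0$. The normalizing constant is at least $e^{-d/2}\operatorname{vol}(Z_0\cap B)$. So the density is at most $(C\sqrt d)^d$, and
$$\mathsf H(g)\ge d\ln(\kappa/\sqrt d). \tag{9}$$
Completing the square and using (F1) gives $\mathsf Ee^{\theta^\top g}\le e^{\|\theta\|^2/(2d)}$. In particular, $\mathsf E(g^\top y)^2\le1/d$ for $y\in B$.

Let $\Gamma$ be the matrix whose rows are $N$ independent copies of $g$. A union bound over $1/4$-nets of the two unit spheres gives $\mathsf P(\|\Gamma\|>2s)\le9^{N+d}e^{-ds^2/2}$ for the operator norm. Hence
$$\mathsf E\|\Gamma\|^2\le C(1+N/d). \tag{10}$$

*Step 2: a block of objectives.* Fix an integer $k$ with $1\le k\le d/L$.

Suppose first that $L<d$. Triangulate $Z$ without adding vertices. Given $g$, draw vertices $z_1,\dots,z_k$ of $Z$ independently according to the barycentric coordinates of $g$, so that each has conditional mean $g$. If instead $L=d$, then $k=1$, and we put $z_1=0$. This second case does not require $X$ to be a polytope.

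In both cases set
$$w_j=(z_j-g)/2,\qquad W=\sum_{j=1}^k w_j.$$
The $w_j$ lie in $Z$, because $z_j$ and $-g$ do. They are identically distributed martingale differences. If $\Sigma$ denotes their covariance, then $\operatorname{Cov}W=k\Sigma$.

The mutual information between $g$ and $(z_1,\dots,z_k)$ is zero when $L=d$. When $L<d$, the vertices depend on $g$ only through their multiset, so the mutual information is at most
$$\ln\binom{m+k-1}k\le k\ln\frac{2em}k\le\frac dL\,(L+\ln2L)\le2d.$$
Given the vertices, $W$ is a translate of $-kg/2$. By (9),
$$\mathsf H(W\mid z_1,\dots,z_k)\ge d\ln(\kappa k/\sqrt d). \tag{11}$$

*Step 3: proof of (5).* Take $k=\lfloor d/L\rfloor$. Conditioning does not increase entropy, so (11) and (F5) give
$$\det\Sigma\ge(\kappa k/d)^d\ge(\kappa/L)^d.$$
Apply (3) with $Y=Y_0$ and extend the integral to $\mathbb R^d$. This yields
$$e^{-R_T(X)}\le\frac{(16\pi/T)^{d/2}}{\sqrt{\det\Sigma}\,\operatorname{vol}Y_0}\le\Big(\frac{CdL}T\Big)^{d/2},$$
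which is (5).

*Step 4: proof of (4).* By monotonicity in $T$, we may assume $T\le dL$. Take $k=\min\{T,\lfloor d/L\rfloor\}$. Reducing $T$ by a factor of at most two, we may also assume $T=kN$ for an integer $N$. Write $R=R_T(X)$. If $R>d$ we are done. So assume $R\le d$. It suffices to show that $R\ge\kappa\sqrt{kT}$.

Define
$$Y=\{y\in Y_0:T\,y^\top\Sigma y\le16(R+1)\}.$$
Applying (3) to $Y_0$ gives $\operatorname{vol}Y/\operatorname{vol}Y_0\ge e^{-R}-e^{-R-1}$. Hence $\operatorname{vol}Y\ge(\kappa/\sqrt d)^d$.

Let Reality play $N$ independent blocks, built from the rows $g_1,\dots,g_N$ of $\Gamma$. Let $\mathbf z=(z_1,\dots,z_T)$ list all the sampled vertices. Define
$$Q=\frac2{\operatorname{vol}Y}\int_Y\sum_t(z_t^\top y)^2\,dy,\qquad Y_{\mathbf z}=\Big\{y\in Y:\sum_t(z_t^\top y)^2\le Q\Big\}.$$
The set $Y_{\mathbf z}$ is a symmetric convex body that depends only on $\mathbf z$. By Markov's inequality it has at least half the volume of $Y$. So (F4) gives
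$$\operatorname{vol}Y_{\mathbf z}^\circ\le(C/\sqrt d)^d. \tag{12}$$
Within block $i$ we have $z_t=2w_t+g_i$. Thus $\mathsf E(z_t^\top y)^2\le8y^\top\Sigma y+2/d$ for $y\in Y$, and
$$\mathsf EQ\le C(R+1+T/d). \tag{13}$$

Put $S=\sum_tw_t$ and $M=\max_{y\in Y_{\mathbf z}}S^\top y$. Given $\mathbf z$, the $N$ block sums are independent and have bounded densities. By (F5), the inequality of arithmetic and geometric means, and (11),
$$\mathsf H(S\mid\mathbf z)\ge d\ln\big(\kappa k\sqrt{N/d}\big). \tag{14}$$

For any norm $\|\cdot\|_P$ with unit ball $P$, compare the law of a random vector $S$ with the density $e^{-\|s\|_P/a}/(d!\,a^d\operatorname{vol}P)$, where $a=\mathsf E\|S\|_P/d$. Nonnegativity of relative entropy gives
$$\mathsf H(S)\le\ln\operatorname{vol}P+d\ln(e\,\mathsf E\|S\|_P).$$
Apply this conditionally on $\mathbf z$ with $P=Y_{\mathbf z}^\circ$, for which $\|S\|_P=M$. Average over $\mathbf z$ and use Jensen's inequality, (12) and (14). The result is
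$$\mathsf EM\ge\kappa k\sqrt N=\kappa\sqrt{kT}. \tag{15}$$

Every $y\in Y_{\mathbf z}$ satisfies $|w_t^\top y|\le1$ and $\sum_t(w_t^\top y)^2\le\frac12(Q+k\|\Gamma\|^2)$. Let $y$ attain $M$, and use the comparison solution $\lambda y$ with $0<\lambda\le1/2$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, inequality (2) and Jensen's inequality give
$$R\ge\lambda\,\mathsf EM-\tfrac12\lambda^2\,\mathsf E\big(Q+k\|\Gamma\|^2\big)\ge\kappa\lambda\sqrt{kT}-C\lambda^2(R+k+T/d).$$
The last step uses (10), (13) and (15). Because $k\le T\le d^2$, we have $k+T/d\le2\sqrt{kT}$. Taking $\lambda$ to be a small enough absolute constant gives $R\ge\kappa\sqrt{kT}$. $\square$

### Proof of Proposition 2.

For $x\in X$ and $y\in X^*$ we have $\sum_jy_js_j(x)=1$. Evaluating at an interior point of $X$ shows that $X^*$ is bounded. Since $X$ is bounded and full-dimensional, the matrix $(A,b)$ has rank $d+1$. So $\dim X^*\le m-d-1$.

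Fix a word $j_1\dots j_T$ with counts $N_j$, and let $\hat x$ maximize $\prod_js_j(x)^{N_j}$ over $X$. The optimality conditions give multipliers $\nu\ge0$ with $\nu_js_j(\hat x)=0$ such that the vector
$$\hat y_j=\frac1T\Big(\frac{N_j}{s_j(\hat x)}+\nu_j\Big)$$
satisfies $A^\top\hat y=0$. Here $N_j/s_j(\hat x)$ is read as zero when $N_j=0$. We have $\hat y_js_j(\hat x)=N_j/T$. Summing over $j$ gives $b^\top\hat y=1$, so $\hat y\in X^*$.

Take strategies on $X$ and $X^*$ with regrets at most $R$ and $R^*$. Present them with the objectives $s_{j_t}$ and $y\mapsto y_{j_t}$ respectively, and let $x_t,y_t$ be their decisions. Then
$$\prod_ty_{t,j_t}\,s_{j_t}(x_t)\ge e^{-R-R^*}\prod_j(N_j/T)^{N_j}.$$
Summing over the last letter, then the one before it, and so on, shows that the left sides add up to one over all words. This proves (6).

For $T\le d$, the words with distinct letters give $V_T(m)\ge\binom mTT!/T^T\ge(m/eT)^T$. Lemma 1 gives $R_T(X^*)\le T\ln(e(T+m-d)/T)$. These two bounds and (6) imply (7). $\square$

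### Proof of Lemma 4.

Since $X=-X$, each rescaled objective has $h_X(z_t)\le1$. Put
$$a_t=1+z_t^\top\nabla F(\theta_t)\ge0,\qquad v_t=c_t(x_t)=\varepsilon+(1-\varepsilon)a_t.$$
The function $a(u)=1+z_t^\top\nabla F(\theta_t+uz_t)$ satisfies $a'\le Ka$. So $a(u)\le a_te^{Ku}$ for $u\ge0$. The step $u=\eta/v_t$ has $Ku\le1/2$, and therefore
$$F(\theta_{t+1})-F(\theta_t)\le a_t\frac{e^{Ku}-1}K-u\le u(a_t-1)+Ku^2a_t.$$
Now $a_t-1=(v_t-1)/(1-\varepsilon)$ and $a_t\le2v_t$. Hence
$$\frac{F(\theta_{t+1})-F(\theta_t)}\eta\le\frac{v_t-1}{(1-\varepsilon)v_t}+\frac\varepsilon{v_t}\le1+2\varepsilon-\frac1{v_t}.$$
Sum over $t$ and use $\theta_{T+1}^\top x\le F(\theta_{T+1})-F(0)+D$ for $x\in X$. This gives
$$\sum_t\ln\frac{c_t(x)}{v_t}\le\sum_t\Big(\frac{1+z_t^\top x}{v_t}-1\Big)\le\frac{2KD}\varepsilon+2\varepsilon T.$$
The choice of $\varepsilon$ completes the proof. $\square$

### Proof of Proposition 3(a).

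Let DM always play the centroid. There, each slack is at least $1/(1+\max_jn_j)$ times its maximum over $X$. The same then holds for every nonnegative combination of slacks. $\square$

### Proof of Proposition 3(b).

Since $\phi(x)\ge x^2$, we have $\Lambda_n\subseteq\sqrt nB$. On each unit lattice cube, $\sum_i\phi(x_i)$ is a nonconstant affine function. So the number of facets is at most the number of such cubes that meet $\sqrt nB$. This is at most $\operatorname{vol}(2\sqrt nB)\le9^n$.

*A variance bound.* Let $p(a)\propto\exp(\mu a-\sigma a^2)$ be a distribution on $\mathbb Z$ with $\sigma\ge1$. Let $\psi$ be a monic quadratic whose minimum over $\mathbb Z$ is zero. We claim that
$$\operatorname{Var}\psi(a)\le K\,\mathsf E\psi(a) \tag{16}$$
for an absolute constant $K\ge1$.

Translate by an integer so that $0$ is a mode of $p$. Then $p(a+1)\le e^{-2a}p(a)$ for $a\ge0$, and symmetrically on the negative side. Write $\psi(a)=(a-\xi)^2-\delta^2$, where $\delta\le1/2$ is the distance from $\xi$ to $\mathbb Z$. At integers,
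$$|a-\xi|-\tfrac12\le\sqrt{\psi(a)}\le|a-\xi|,\qquad\text{so}\qquad\big|\sqrt{\psi(a)}-\sqrt{\psi(a')}\big|\le2|a-a'|.$$
Consequently
$$\operatorname{Var}\psi\le\mathsf E(\psi(a)-\psi(0))^2\le8\sum_ap(a)\,a^2\big(\psi(a)+\psi(0)\big).$$

The terms containing $\psi(0)$ sum to at most $Cp(0)\psi(0)\le C\,\mathsf E\psi$. The other terms with $|a|\le2$ sum to at most $32\,\mathsf E\psi$.

Since $\psi(0)+\psi(2)=2+2\psi(1)\ge2$, some $a'\in\{0,2\}$ has $\psi(a')\ge1$. For $a\ge3$ we then have $\psi(a)\le9a^2\psi(a')$ and $p(a)\le e^{2-a}p(a')$. So the terms with $a\ge3$ sum to at most $Cp(a')\psi(a')\le C\,\mathsf E\psi$. The terms with $a\le-3$ are treated in the same way. This proves (16).

*A potential for one factor.* Write $h=h_{\Lambda_n}$. By Lagrange duality, for $z\ne0$,
$$h(z)=\min_{\gamma>0}\Big\{\gamma+\frac1n\sum_i\max_{a\in\mathbb Z}(nz_ia-\gamma a^2)\Big\}. \tag{17}$$
For $\beta>-1$ define
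$$J(\theta,\beta)=\beta+e^{-\beta}+\frac1n\sum_i\ln\sum_{a\in\mathbb Z}\exp\big(n\theta_ia-(1+\beta)a^2\big),\qquad F(\theta)=\min_\beta J(\theta,\beta).$$
Let $\mathsf E_i$ and $\operatorname{Var}_i$ refer to the distribution on $\mathbb Z$ proportional to the terms of the $i$-th inner sum.

The function $J$ is smooth and convex, with $\partial_\beta^2J>0$. The derivative
$$\partial_\beta J=1-e^{-\beta}-\frac1n\sum_i\mathsf E_ia^2$$
is negative for $\beta\le0$ and tends to one as $\beta\to\infty$. So the minimizer $\beta$ is unique and positive, and $F$ is smooth. At the minimizer,
$$\frac1n\sum_i\mathsf E_ia^2=1-e^{-\beta},\qquad\nabla F=(\mathsf E_ia)_{i\le n}. \tag{18}$$
Jensen's inequality for $\phi$ now shows that $\nabla F\in\Lambda_n$. Taking $\gamma=1+\beta$ in (17) gives $F(\theta)\ge h(\theta)-1$. Also $F(0)\le J(0,0)\le2$.

Given $z\ne0$, let $\gamma$ attain the minimum in (17). The maxima there are nonnegative, so $\gamma\le h(z)$. Define $\psi_i$ by
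$$\gamma\psi_i(a)=\max_{a'\in\mathbb Z}(nz_ia'-\gamma a'^2)-nz_ia+\gamma a^2.$$
Each $\psi_i$ is a monic quadratic whose minimum over $\mathbb Z$ is zero. By (17) and (18),
$$h(z)-z^\top\nabla F=\gamma\Big(e^{-\beta}+\frac1n\sum_i\mathsf E_i\psi_i\Big).$$
Since $F$ is a partial minimum of $J$, the value $z^\top\nabla^2Fz$ is at most the second derivative of $J$ in the direction $(z,\gamma)$. Using (16),
$$z^\top\nabla^2Fz\le\gamma^2\Big(e^{-\beta}+\frac1n\sum_i\operatorname{Var}_i\psi_i\Big)\le Kh(z)\big(h(z)-z^\top\nabla F\big).$$
Replacing $z$ by $-z$ changes the last factor to $h(z)+z^\top\nabla F$, which is nonnegative.

*The product.* Add the potentials of the $q$ factors. The support functions add as well. So if $h_X(z)\le1$, the support function of each factor is at most one at the corresponding part of $z$. Summing the last inequality over the factors gives $z^\top\nabla^2Fz\le K(1+z^\top\nabla F)$. Lemma 4 therefore applies with $D=3q$. $\square$

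### Proof of Proposition 3(c).

We apply the AA to a finite pool, built from a square-root grid of the kind used in universal coding. Put $\tau=d/T$.

*Rounding in one factor.* For $x\in\mathbb R^n$ with $\|x\|_1\le1$, write $x_i=\sigma_iu_i$ with $\sigma_i=\pm1$ and $u_i\ge0$. Put $u_0=1-\|x\|_1$. Independently for $i=0,\dots,n$, round $u_i$ to a random value
$$U_i\in\{\tau j_i^2,\ \tau(j_i+1)^2\},\qquad j_i=\lfloor\sqrt{u_i/\tau}\rfloor,$$
with mean $u_i$. Define the feasible point $\tilde x$ by
$$\tilde x_i=\frac{\sigma_iU_i}{\tau+U_0+\dots+U_n}.$$

Let $\Theta_n$ be the set of all points that can arise in this way. The integer vector $(\sqrt{U_i/\tau})_{i=0}^n$ is within $\ell_\infty$-distance one of the sphere of radius $\tau^{-1/2}$ in $\mathbb R^{n+1}$. Unit cubes centered at such vectors lie in a shell of width $3\sqrt{n+1}$ around that sphere. Comparing volumes and allowing for the signs gives
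$$|\Theta_n|\le C^n\big(1+1/(\tau n)\big)^{n/2}. \tag{19}$$

A facet slack has the form $f(x)=1+\epsilon^\top x$ with $\epsilon\in\{\pm1\}^n$. Thus $f(x)=\sum_{i=0}^nr_iu_i$, where $r_0=1$ and $r_i=1+\epsilon_i\sigma_i\in\{0,2\}$. Suppose $v=f(x)>0$, and put $V=\sum_ir_iU_i$. Then
$$\mathsf EV=v,\qquad f(\tilde x)=\frac{\tau+V}{\tau+\sum_iU_i}.$$

The variables $U_i-\tau j_i^2$ are independent and nonnegative. Their second moments are
$$(2j_i+1)\tau(u_i-\tau j_i^2)\le9\tau u_i.$$
Hence $\operatorname{Var}V\le18\tau v$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives $\mathsf Ee^{-\lambda(V-v)}\le e^{9\lambda^2\tau v}$ for $\lambda\ge0$. It follows that $\mathsf P(V<v/2)\le e^{-v/(144\tau)}$.

With $\Delta=(V-v)/(v+\tau)$ we have
$$\ln(1+\Delta)\ge\Delta-\Delta^2-\frac v\tau\,\mathbf 1\{V<v/2\}.$$
Taking expectations gives $\mathsf E\ln(\tau+V)\ge\ln v-C\tau/v$. Jensen's inequality gives $\mathsf E\ln(\tau+\sum_iU_i)\le\tau$. Therefore
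$$\mathsf E\ln f(\tilde x)\ge\ln f(x)-C\tau/f(x)-\tau. \tag{20}$$

Now let $x$ maximize a product $f_1\cdots f_{T'}$ of facet slacks. Moving from $x$ toward the origin cannot increase the product, so $\sum_t1/f_t(x)\le T'$. By (20), some point of $\Theta_n$ attains at least $e^{-C\tau T'}$ times the maximum.

*The product.* Let $\Theta=\prod_j\Theta_{n_j}$. Each facet slack of $X$ involves a single factor, and $\tau T=d$. So whenever all the $c_t$ are facet slacks,
$$\prod_tc_t(x)\le e^{Cd}\sum_{\theta\in\Theta}\prod_tc_t(\theta)\qquad\text{for every }x\in X.$$
Both sides are linear in each $c_t$, so the inequality extends to all objectives in $\Omega$. The AA with the uniform prior on $\Theta$ therefore has regret at most $\ln|\Theta|+Cd$. Inequality (19) completes the proof. $\square$

### Proof of Theorem 1.

*Lower bounds.* For $T\le d/L$, inequalities (4) and (7) give
$$R_T(X)\ge T\max\Big\{\kappa,\ \ln\frac d{T+m-d}-2\Big\},$$
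which is at least a constant multiple of $\Psi$. Inequality (7) remains valid when $X$ has fewer than $m$ facets, since its right side decreases in $m$.

In the middle range, (4) is the claim. For $T\ge dL$, inequality (4) gives $R_T(X)\ge\kappa d$. Together with (5), this proves both remaining lower bounds.

*Upper bound for $T\le d/L$.* Take a product of $q=\min\{d,m-d\}$ simplices whose dimensions are as equal as possible. It has at most $m$ facets. By Proposition 3(a) and Lemma 1, its regret is at most
$$T\min\{\ln(2+d/q),\ \ln(e+ed/T)\}\le C\Psi.$$

*Upper bounds for the other ranges when $L\ge6$.* Put $n=\lfloor L/6\rfloor$. Split $d$ into $q=\lfloor d/n\rfloor\le12d/L$ parts, each in $[n,2n)$. The products in Proposition 3(b) and (c) have at most
$$d\,9^{2n}\le d\,e^{L-1}\le m$$
facets. The first has regret at most $C\sqrt{Td/L}$ for $T\ge d/L$. The second has regret at most $\frac d2\ln\frac T{dL}+Cd$ for $T\ge dL$.

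*Upper bounds for the other ranges when $L<6$.* Use the simplex. The middle range has $d/6\le T\le6d$, where Lemma 1 suffices. For $T\ge dL$, Cover and Ordentlich [6] bound the regret of the simplex by
$$\ln\frac{\Gamma(\frac12)\,\Gamma(T+\frac{d+1}2)}{\Gamma(\frac{d+1}2)\,\Gamma(T+\frac12)},$$
where $\Gamma$ now denotes the gamma function. By Stirling's formula this is at most $\frac d2\ln(1+T/d)+Cd$. This proves (8) and the remaining upper bounds. $\square$

### Proof of Corollary 1.

Put $U=\ln\binom{T+d}d$. The first inequality is Lemma 1. For the second we use
$$U\le\min\Big\{T\ln(e+ed/T),\ \ 2\sqrt{Td},\ \ d\ln(e+eT/d)\Big\}.$$
The middle bound follows from $\binom{T+d}d=\sum_j\binom Tj\binom dj\le e^{2\sqrt{Td}}$. In the three ranges of Theorem 1, the ratio $U/\Psi$ is therefore at most $C\ln(2d)$, $2\sqrt L$ and $C\ln(eL)$ respectively. Each of these is $O(\ln m)$.

If $T\ge dL^2$, then $T/(dL)\ge\sqrt{T/d}$, so $U\le C\Psi$.

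If $m\le2d$, then $L<2$, and the ratios in the last two ranges are bounded. In the first range, $T\ge m-d$ gives $\Psi\ge T\ln(2+d/(2T))\ge\kappa U$. $\square$
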